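\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{A short convergence proof for gradient-free optimisation via integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Andrieu, Chopin, Fincato and Gerber study an algorithm for minimising a possibly discontinuous function $l\colon\R^d\to\R$, which alternates Bayes' rule with a projection onto Gaussian distributions of shrinking variance. Their main theorem states that the gradient of a smoothed version of $l$ vanishes along a subsequence of the iterates. We give a self-contained proof of this theorem in less than a page. One application of Jensen's inequality handles the change of mean and the change of variance together, and all that is left to bound is a second moment. The argument gives a rate along the subsequence. It also shows that the growth condition on $l$ can be dropped for stepsizes $n^{-\beta}$ with $\beta\le 1/2$.
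\end{abstract}

\noindent\textbf{Keywords:} Gradient-free optimisation, Laplace functionals, EM inequality, Smoothing

\section{Introduction}

\subsection{Motivation}

Consider the problem of minimising a measurable, lower-bounded function $l\colon\R^d\to\R$ from its values alone. For $\theta\in\R^d$ and $\gamma>0$, write
\[
\pi_{\theta,\gamma}(x):=(2\pi\gamma)^{-d/2}\exp\Big\{-\frac{\|x-\theta\|^2}{2\gamma}\Big\}
\]
for the $\mathcal N(\theta,\gamma\mathbf I_d)$ density. Given $\theta_0\in\R^d$ and positive stepsizes $\{\gamma_n,\,n\in\mathbb N\}$, the ideal algorithm of \citet{ACFG24} sets $\pi_n:=\pi_{\theta_n,\gamma_n}$ and iterates
\begin{equation}\label{eq:algo}
\tilde\pi_{n+1}(x)\propto e^{-l(x)}\pi_n(x),\qquad
\theta_{n+1}=\int x\,\tilde\pi_{n+1}(x)\,\dd x .
\end{equation}
The first step is a Bayesian update, which moves mass towards low values of $l$. The second minimises $\theta\mapsto\mathrm{KL}(\tilde\pi_{n+1},\pi_{\theta,\gamma_n})$. Throughout, $\E_n$ denotes expectation with respect to $X\sim\tilde\pi_{n+1}$. All moments of $X$ are finite, because $e^{-l}$ is bounded.

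\subsection{Connection with gradient descent}

The normalising constants in \eqref{eq:algo} define the Laplace functionals
\begin{equation}\label{eq:laplace}
l_\gamma(\theta):=-\log\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,\dd x\ \in[\inf l,\infty),\qquad l_n:=l_{\gamma_n}.
\end{equation}
Boundedness of $e^{-l}$ allows differentiation under the integral sign, which gives $\gamma_n\nabla l_n(\theta_n)=\theta_n-\E_n X$. Hence \eqref{eq:algo} is the same recursion as
\begin{equation}\label{eq:gd}
\theta_{n+1}=\theta_n-\gamma_n\nabla l_n(\theta_n).
\end{equation}
Our purpose is to give a short proof of the following result.

\begin{thm}\label{thm:main}
Let $l\colon\R^d\to\R$ be measurable and lower-bounded, and suppose that for some $C_l\in(0,\infty)$,
\begin{equation}\label{eq:growth}
|l(\theta')-l(\theta)|\le C_l+C_l\|\theta'-\theta\|^2\qquad\text{for all }\theta,\theta'\in\R^d .
\end{equation}
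Fix $\beta\in(0,1)$, take $\gamma_n=n^{-\beta}$ for $n\ge1$, and let $\{\theta_n,\,n\in\mathbb N\}$ follow \eqref{eq:gd}. Then, for a finite constant $K$ depending only on $d$ and $C_l$,
\[
\|\nabla l_n(\theta_n)\|^2\le K n^{\beta-1}\qquad\text{for infinitely many }n .
\]
In particular, $\|\nabla l_{n_k}(\theta_{n_k})\|\to0$ along a subsequence.
\end{thm}

The last assertion is Theorem~1 of \citet{ACFG24}. They assume that $l$ is strongly lower semi-continuous, which implies measurability. The stronger assumption matters when the conclusion is related to local minima of $l$ through epi-convergence, a separate part of their work that we do not revisit.

\subsection{Links to earlier work}

We know of two proofs of the convergence statement. Both rest on the decomposition
\[
l_{n+1}(\theta_{n+1})-l_n(\theta_n)
=\big[l_n(\theta_{n+1})-l_n(\theta_n)\big]+\big[l_{n+1}(\theta_{n+1})-l_n(\theta_{n+1})\big].
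\]
\citet{ACFG24} control the first bracket through Bregman divergences and the convexity of log-partition functions (their Theorem~6 and Corollary~1). For the second, they bound $l_{n+1}-l_n$ uniformly on $\R^d$ by linearising the logarithm, dominating a signed difference of Gaussian kernels, and Taylor expanding the resulting integrals (their Lemma~5). A general theorem on time-inhomogeneous gradient descent (their Theorem~4) combines the two estimates. \citet{ACFG25} recover the result in a framework that also covers noisy objectives and stepsizes distinct from the variances. Their final summation argument is shorter, but the two brackets are still estimated separately, and the descent constant needed for \eqref{eq:gd} is taken from the first paper. \citet{MZ26} use the same decomposition for a related method based on compactly supported mollifiers.

We do not split the increment. Taken whole, it is minus the logarithm of the $\E_n$-expectation of a ratio of two Gaussian densities. Jensen's inequality bounds it by the expectation of a quadratic polynomial, so only the mean and variance of $\tilde\pi_{n+1}$ matter, and the mean is $\theta_{n+1}$. We then need neither a smoothness inequality for $l_n$ nor a comparison of the functions $l_n$ and $l_{n+1}$.

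This use of Jensen's inequality is classical: it is the inequality behind the EM algorithm \citep{DLR77}. Updates like \eqref{eq:algo} have been recognised as EM steps in reinforcement learning \citep{DH97}, for mean shift \citep{CP07}, and for estimation of distribution algorithms \citep{B19}. In path integral control, \citet{WSF26} derive from this viewpoint a sufficient-increase inequality which contains the case $\gamma=\gamma_n$ of Lemma~\ref{lem:descent} below; see also \citet{NLMV26} for convergence at fixed variance. \citet{ACFG24} themselves point out the equivalent coordinate descent interpretation, without using it in their proof, and we borrow from their Lemma~5 the idea of using \eqref{eq:growth} to place an integrand between two Gaussian functions. Our contribution is to observe that the EM inequality also absorbs the prescribed shrinking of the variance, and that this is enough to prove the theorem.

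\subsection{Organisation of the paper}

Section~\ref{sec:descent} establishes the one-step inequality, and Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}. Section~\ref{sec:discussion} records two extensions, neither of which is needed for the theorem.

\section{A descent lemma in mean and variance}\label{sec:descent}

Let $v_n:=\E_n\|X-\theta_{n+1}\|^2$. Since $\theta_{n+1}=\E_nX$, the bias--variance identity and \eqref{eq:gd} give
\begin{equation}\label{eq:bv}
\E_n\|X-\theta_n\|^2=v_n+\gamma_n^2\|\nabla l_n(\theta_n)\|^2 .
\end{equation}

\begin{lemma}\label{lem:descent}
Let $l$ be measurable and lower-bounded. For all $n\in\mathbb N$ and $\gamma>0$,
\[
l_\gamma(\theta_{n+1})-l_n(\theta_n)\le
\frac d2\log\frac{\gamma}{\gamma_n}
+\frac{v_n}{2}\Big(\frac1\gamma-\frac1{\gamma_n}\Big)
-\frac{\gamma_n}{2}\|\nabla l_n(\theta_n)\|^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:algo}, \eqref{eq:laplace} and Jensen's inequality,
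\begin{align*}
l_\gamma(\theta_{n+1})-l_n(\theta_n)
=-\log\E_n\Big[\frac{\pi_{\theta_{n+1},\gamma}(X)}{\pi_n(X)}\Big]
&\le\E_n\Big[\log\frac{\pi_n(X)}{\pi_{\theta_{n+1},\gamma}(X)}\Big]\\
&=\frac d2\log\frac{\gamma}{\gamma_n}+\frac{v_n}{2\gamma}-\frac{\E_n\|X-\theta_n\|^2}{2\gamma_n}.
\end{align*}
Now substitute \eqref{eq:bv}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $n\ge1$ be large enough that $C_l\gamma_n\le1/4$. For $X\sim\tilde\pi_{n+1}$, the density of $Z:=(X-\theta_n)/\sqrt{\gamma_n}$ is proportional to
\[
\exp\big\{l(\theta_n)-l(\theta_n+\sqrt{\gamma_n}\,z)-\|z\|^2/2\big\},
\]
and by \eqref{eq:growth} this function lies between $e^{-C_l-\|z\|^2}$ and $e^{C_l-\|z\|^2/4}$. Together with \eqref{eq:bv}, this yields
\begin{equation}\label{eq:moment}
\frac{v_n}{\gamma_n}\le\E_n\|Z\|^2\le
\frac{\int\|z\|^2e^{C_l-\|z\|^2/4}\,\dd z}{\int e^{-C_l-\|z\|^2}\,\dd z}=:K<\infty .
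\end{equation}
Apply Lemma~\ref{lem:descent} with $\gamma=\gamma_{n+1}$. The logarithmic term is negative, and $\gamma_n/\gamma_{n+1}-1=(1+1/n)^\beta-1\le\beta/n$, so
\begin{equation}\label{eq:step}
l_{n+1}(\theta_{n+1})-l_n(\theta_n)\le\frac1{2n}\Big(\beta K-n^{1-\beta}\|\nabla l_n(\theta_n)\|^2\Big).
\end{equation}
If $n^{1-\beta}\|\nabla l_n(\theta_n)\|^2>K$ for all large $n$, the right-hand side of \eqref{eq:step} is eventually below $-(1-\beta)K/(2n)$. The harmonic series diverges, so $l_n(\theta_n)\to-\infty$. This contradicts $l_n\ge\inf l$. \qed

\begin{remark}
The constant can be taken linear in $d$ and $C_l$. The two bounds that gave \eqref{eq:moment} also give $\E_n e^{\|Z\|^2/8}\le e^{2C_l}8^{d/2}$, so that $\E_n\|Z\|^2\le16C_l+4d\log8$ by Jensen's inequality. Theorem~\ref{thm:main} therefore holds with $K=16C_l+9d$. The order $n^{\beta-1}$, with an unspecified constant, can also be extracted from \citet[Lemma~2]{ACFG25}.
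\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Other stepsizes}

Keep the assumptions on $l$, and let $\gamma_n\downarrow0$ be any sequence with $\varepsilon_n:=1/\gamma_{n+1}-1/\gamma_n\to0$. For large $n$, Lemma~\ref{lem:descent} and \eqref{eq:moment} give
\[
l_{n+1}(\theta_{n+1})-l_n(\theta_n)\le\frac{\gamma_n}{2}\Big(K\varepsilon_n-\|\nabla l_n(\theta_n)\|^2\Big).
\]
Since $1/\gamma_n=o(n)$, we have $\sum_n\gamma_n=\infty$, and the same contradiction shows that $\liminf_n\|\nabla l_n(\theta_n)\|=0$.

\subsection{Removing the growth condition}

Condition \eqref{eq:growth} bounds the oscillation of $l$ uniformly over unit balls, so it excludes even $l(x)=\|x\|^2$. We used it only to bound $v_n$. Lemma~\ref{lem:descent} supplies its own bound on $v_n$ when applied with $\gamma>\gamma_n$, and this suffices if the stepsizes decrease slowly.

\begin{prop}
Let $l\colon\R^d\to\R$ be measurable and lower-bounded, let $\gamma_n\downarrow0$, and let $\{\theta_n,\,n\in\mathbb N\}$ follow \eqref{eq:gd}. Then
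\[
\sum_n\gamma_n^2\|\nabla l_n(\theta_n)\|^2<\infty .
\]
Consequently, $\liminf_n\|\nabla l_n(\theta_n)\|=0$ whenever $\sum_n\gamma_n^2=\infty$, for instance when $\gamma_n=n^{-\beta}$ with $\beta\in(0,1/2]$.
\end{prop}

\begin{proof}
After adding a constant to $l$ and discarding finitely many iterations, we may assume that $l\ge0$ and $\gamma_n<1$. Set
\[
s_n:=\frac1{\gamma_n}-1>0,\qquad
w_n:=l_n(\theta_n)-\frac d2\log\gamma_n\ge0,\qquad
a_n:=w_n-\frac{\gamma_n}2\|\nabla l_n(\theta_n)\|^2 .
\]
Since $l_\gamma\ge0$, Lemma~\ref{lem:descent} with $\gamma=1$ gives $v_n/2\le a_n/s_n$. As $s_{n+1}\ge s_n$, the same lemma with $\gamma=\gamma_{n+1}$ then gives
\[
w_{n+1}\le a_n+\frac{v_n}{2}(s_{n+1}-s_n)\le a_n\frac{s_{n+1}}{s_n}.
\]
Dividing by $s_{n+1}$ and using $1/s_n\ge\gamma_n$, we obtain
\[
\frac{w_{n+1}}{s_{n+1}}\le\frac{w_n}{s_n}-\frac{\gamma_n^2}{2}\|\nabla l_n(\theta_n)\|^2 .
\]
The claim follows by summing over $n$, because $w_n/s_n\ge0$.
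\end{proof}

This argument does not decide whether \eqref{eq:growth} can be dropped when $\beta\in(1/2,1)$.

\end{document}
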